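# The Worst-Case Number of Rounds of Most-Violated Stable-Set Separation under a Cycle-Free Dependency Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

The clique problem with multiple-choice constraints under a cycle-free dependency graph (CPMCF) has a complete description by stable-set inequalities, which can be separated by maximum flows. We ask how often this separation routine has to be called. We study the standard cutting-plane loop, which starts from the naive formulation, adds most violated inequalities of maximal stable sets and never removes a cut. Consider instances with at most $n$ nodes whose non-dominating sets have at most $\kappa\le n$ elements. For every $\kappa$ above an absolute constant, we show that the worst-case number of rounds over all linear objectives is $(2n/\kappa)^{\Theta(\kappa)}$. Up to a constant factor in the exponent, the known bound for the number of facets is therefore also the correct bound for the number of rounds, and $2^{\Omega(n)}$ rounds can occur. The lower bound uses only two subsets in the partition and holds however ties are broken. Our instances have non-negative weights of polynomial encoding length. Throughout these rounds, every cut defines a facet and the relative gap of the LP bound remains in $\Omega(n^{-9})$.

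**Keywords:** Clique Problem, Multiple-Choice Constraints, Cutting-Plane Method, Separation, Worst-Case Analysis

**Mathematics Subject Classification:** 90C27 - 90C57 - 90C05 - 90C60

## 1 Introduction

In the clique problem with multiple-choice constraints, we are given a graph whose nodes are partitioned into stable sets, and we have to select pairwise adjacent nodes, one from each subset. Two subsets depend on each other if some node of the first is not adjacent to some node of the second. The special case in which these dependencies form a forest is called (CPMCF).

Bärmann, Gemander and Merkert [BGM20] introduced this case and proved that stable-set inequalities describe its convex hull. They bound the number of facets in terms of so-called non-dominating sets, show that it can be exponential, and separate the inequalities by computing maximum-weight stable sets in bipartite graphs. Their experiments enumerate the inequalities in advance, and they expect separation to bring a further speed-up. The subsequent work [BGM+23] treats series-parallel dependency graphs. This leaves a basic question: does separation always avoid the enumeration, or can it be forced to generate exponentially many facets one after the other?

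The loop of solving a linear program (LP) and adding a most violated inequality is an instance of the method of [CG59] and [Kel60]. [DHHW22] points out that no general quantitative guarantee is known for it. That paper also gives a different method, whose number of oracle calls is polynomial in the inverse accuracy and in natural condition parameters. For perfect matchings, [CVV16] obtains polynomially many rounds by a careful choice of the cuts to add and to retain.

On the negative side, [Nes04, Section 3.3] contains an example on which Kelley's method is exponentially slow. It is not polyhedral and relies on an unfavourable choice among several optimal solutions. [ZS24] uses counting processes to prove exponential bounds for the double oracle algorithm, a two-sided relative of the loop for games. For games given as explicit trees, these bounds need adversarial tie-breaking. The exponential examples for the simplex method [KM72] and for Wolfe's method [DHR20, DM26] concern algorithms that only maintain a small working set. We are not aware of a superpolynomial lower bound for the loop with stable-set inequalities on perfect graphs.

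In the present paper, we determine the worst case for (CPMCF) up to a constant factor in the exponent. Let $R(n,\kappa)$ be the largest number of rounds over all linear objectives and all instances with at most $n$ nodes and non-dominating sets of size at most $\kappa$. Here the loop starts from the naive formulation, separates maximal stable sets of maximum weight and keeps all cuts. For $n\ge\kappa\ge 8200$, we prove
$$
(2n/\kappa)^{c\kappa}\;\le\;R(n,\kappa)\;\le\;(en/\kappa)^{\kappa}
$$
with an absolute constant $c>0$. The upper bound is the facet count of [BGM20], and our contribution is the lower bound. It holds for two subsets, where the problem merely asks for a heaviest edge in a node-weighted bipartite graph. It does not depend on tie-breaking, and it already applies to reaching a relative gap of order $n^{-9}$. The method of [DHHW22] achieves such an accuracy with polynomially many calls to the same oracle.

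The idea is to let the LP solution run through the states of a counter with $k$ digits in base $r$. Whenever a digit advances, all earlier cuts belonging to lower digits become slack, so keeping them does not help. The counter needs a system of linear equations which the naive formulation does not contain. We therefore make the loop generate these equations itself, as tight stable-set inequalities, before the counting starts.

The paper is organized as follows. Section 2 defines the loop and derives the upper bound. Section 3 states the main theorem and constructs the instances. Section 4 analyses the loop on them, and Section 5 contains our conclusions.

## 2 Problem Definition and Basic Properties

We first recall the problem and its naive formulation. For a vector $x$ and a node set $S$, we write $x(S):=\sum_{v\in S}x_v$ and call this value the *mass* of $S$.

**Definition 2.1.** *(CPMCF)* Let $G=(V,E)$ be a graph and $\mathcal V=\{V_1,\dots,V_m\}$ a partition of $V$ into stable sets. Let $G_{ij}$ be the subgraph induced by $V_i\cup V_j$, and let $N_j(U)$ be the set of neighbours of $U$ in $V_j$. The *dependency graph* $(\mathcal V,\mathcal E)$ joins $V_i$ and $V_j$ if $G_{ij}$ is not complete bipartite. If it is a forest, $\mathcal I=(G,\mathcal V)$ is an instance of (CPMCF). Its polytope $P(\mathcal I)$ is the convex hull of the incidence vectors of the $m$-cliques of $G$.

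We only consider feasible instances. The LP relaxation $Q_0$ of the *naive formulation* consists of all $x\ge0$ with
$$
x(V_i)=1\quad(V_i\in\mathcal V),\qquad\qquad x_v\le x(N_j(\{v\}))\quad(\{V_i,V_j\}\in\mathcal E,\ v\in V_i),\tag{1}
$$
where each dependency edge is taken in both directions.

**Theorem 2.2.** ([BGM20, Theorem 3.1 and Lemma 4.2]) *A point $x\in Q_0$ belongs to $P(\mathcal I)$ if and only if $x(S)\le1$ holds for all $\{V_i,V_j\}\in\mathcal E$ and all stable sets $S$ of $G_{ij}$.*

Consequently, the following algorithm maximizes a linear function over $P(\mathcal I)$. Its Line 4 is the separation problem from [BGM20, Section 4.2].

**Algorithm 1** The cutting-plane loop for an instance $\mathcal I$ and a linear objective $w$

1. Set $Q\leftarrow Q_0$.
2. Choose a maximizer $\bar x$ of $w$ over $Q$.
3. For each $\{V_i,V_j\}\in\mathcal E$, perform Lines 4 and 5.
4. Among the inclusion-wise maximal stable sets of $G_{ij}$, choose a set $S$ maximizing $\bar x(S)$.
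5. If $\bar x(S)>1$, add the inequality $x(S)\le1$ to $Q$.
6. If an inequality has been added, go to Line 2. Otherwise, return $\bar x$.

A *round* is an iteration in which an inequality is added. A *run* is an execution with arbitrary choices in Lines 2 and 4.

**Definition 2.3.** *(Non-Dominating Set, [BGM20])* A set $U\subseteq V_i$ is *non-dominating* in $G_{ij}$ if $N_j(U\setminus\{v\})\ne N_j(U)$ for all $v\in U$. We write $\kappa(\mathcal I)$ for the largest size of such a set in any $G_{ij}$.

Each node of a non-dominating set has a private neighbour. Hence $\kappa(\mathcal I)$ is the largest size of an induced matching in any $G_{ij}$. The counting argument of [BGM20, Section 4.1] gives the following bound.

**Lemma 2.4.** *If $|V|\le n$ and $\kappa(\mathcal I)\le\kappa$ with $1\le\kappa\le n$, then every run has at most $(en/\kappa)^\kappa$ rounds.*

*Proof.* Root each tree of the dependency graph. Consider an added set $S$ in $G_{ij}$, where $V_j$ is the parent of $V_i$. As $S$ is maximal, it is determined by $N_j(S\cap V_i)$, and thus by any minimal $U\subseteq S\cap V_i$ with this neighbourhood. Such a set $U$ is non-dominating. It is non-empty, since otherwise (1) gives $\bar x(S\cap V_i)=0$ and $\bar x(S)\le1$. No inequality is added twice, so the number of rounds is at most $\sum_{s=1}^{\kappa}\binom ns\le(en/\kappa)^\kappa$. □

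Our instances have two subsets and, like the example in [BGM20, Section 4.2], two universal nodes. For a bipartite graph $H$ with sides $A$ and $B$, define $\mathcal I(H)$ by $V_1:=A\cup\{a^*\}$ and $V_2:=B\cup\{b^*\}$, where $a^*$ is joined to all of $V_2$ and $b^*$ to all of $V_1$. We use the two equations in (1) to eliminate the variables of $a^*$ and $b^*$. Let $\bar N(v)$ be the set of non-neighbours of $v$ on the opposite side of $H$. Then $Q_0$ becomes
$$
x\ge0,\qquad x(A)\le1,\qquad x(B)\le1,\qquad x_v+x(\bar N(v))\le1\quad(v\in A\cup B).\tag{2}
$$
We call the last inequality the *constraint of $v$*. In every LP of the loop, a point stays feasible if coordinates are decreased to smaller non-negative values.

A stable set containing $a^*$ or $b^*$ is never violated. Thus each round adds a maximal stable set of $H$ of maximum mass. Moreover, $P(\mathcal I(H))$ becomes the clique polytope of $H$. For a clique polytope, the inequality of every maximal stable set defines a facet [Pad73].

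## 3 A Worst-Case Example

The following theorem is our main result. We construct its instances in this section and complete the proof in Section 4.

**Theorem 3.1.** *For all integers $k\ge1$ and $r\ge2$, there is a (CPMCF)-instance $\mathcal I$ with two subsets, $n\le4100\,kr$ nodes and $\kappa(\mathcal I)\le1025\,k$, together with a non-negative rational objective $w$ of encoding length polynomial in $n$, such that every run of Algorithm 1 has at least $r^k$ rounds. In each of the first $r^k$ rounds, the following holds:*

1. *The added inequality is the same in all runs. It defines a facet of $P(\mathcal I)$ and is violated by more than $1/(1000k)$.*
2. *The LP value is at least $(1+c'n^{-9})\max\{w(x)\mid x\in P(\mathcal I)\}$, where $c'>0$ is an absolute constant.*

From now on, we fix $k$ and $r$ and set
$$
L:=1000k,\qquad M:=L+7k+1,\qquad u:=\frac1{M-1}=\frac{1}{1007k},\qquad \gamma_j:=1-\frac j{4k}\quad(j=1,\dots,k).
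$$
Note that $1>\gamma_1>\dots>\gamma_k=3/4$. We make no attempt to optimize constants.

### 3.1 The Core Graph and Its Equations

A *row* is a set $Y$ of $r$ nodes with indices $0,\dots,r-1$. We write $Y^{<t}$ and $Y^{\ge t}$ for its nodes with index below $t$ and at least $t$ respectively.

**Definition 3.2.** *(Core Graph)* The bipartite graph $H_0$ with sides $A_0$ and $B_0$ has the following nodes:

- *blocks* $C_1,\dots,C_L$ of $2r$ nodes each, where $C_i\subseteq B_0$ for odd $i$ and $C_i\subseteq A_0$ for even $i$;
- for each *digit* $j=1,\dots,k$, six rows in $A_0$: three of type $a$, one of type $g$ and two of type $p$;
- for each digit $j$, four rows in $B_0$: one of type $b$, two of type $q$ and a *reference row* $Z_j$;
- for each row $Y$ that lies in $A_0$ or is a reference row, a *padding node* $h(Y)$ on the same side as $Y$;
- two nodes $v^+\in A_0$ and $v^-\in B_0$.

The blocks, the reference rows and the padding nodes form a set $I$ of isolated nodes. Every other node has a *position*. For a row node of digit $j$ and index $s$, it depends on the type:

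| Node in $A_0$ | Position | Node in $B_0$ | Position |
|---|---|---|---|
| type $a$ | $0$ | $v^-$ | $-1$ |
| type $g$ | $jr$ | type $b$ | $jr-1$ |
| type $p$ | $jr+s$ | type $q$ | $jr+\min\{s,r-2\}$ |
| $v^+$ | $(k+1)r$ | | |

Nodes $v\in A_0\setminus I$ and $v'\in B_0\setminus I$ are adjacent if and only if one of the following holds:

- The position of $v$ is larger than that of $v'$.
- The nodes $v$ and $v'$ have types $a$ and $b$, they belong to the same digit, and the index of $v$ is larger than that of $v'$.

The sets $T^+:=A_0\cup I$ and $T^-:=B_0\cup I$ are stable. We partition $T^+$ into *pieces* $D_1,\dots,D_M$. The first $L$ pieces are the blocks, $D_i=C_i$. They are followed by the $7k$ sets $Y\cup\{h(Y)\}$, and the last piece is $D_M=\{v^+\}$.

**Definition 3.3.** *(Set-Up Sets)* The *set-up sets* $S_0,\dots,S_J$ are stable sets of the form $T^+\setminus D$ (*upper sets*) or $T^-\setminus D$ (*lower sets*). We call $D$ the *omitted set*. Let $S_0:=T^-\setminus C_1$ and $S_i:=T^+\setminus D_i$ for $i=1,\dots,M$. The remaining set-up sets are, in any fixed order:

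1. the upper sets omitting $Y^{<t}\cup Z_j^{\ge t}\cup\{h(Y)\}$, for each row $Y\subseteq A_0$ of each digit $j$ and $0\le t\le r-1$;
2. the lower sets omitting $Y^{<t}\cup Z_j^{\ge t}\cup\{h(Z_j)\}$, for each row $Y$ of type $b$ or $q$ of each digit $j$ and $1\le t\le r$;
3. for each $j<k$, one upper set omitting $Z_{j+1}$ and two distinct padding nodes in $A_0$, one of digit $j$ and one of digit $1$;
4. one upper set omitting four padding nodes of digit $k$ in $A_0$.

There are $J+1=9kr+1008k+2$ set-up sets. Let $F$ be the set of non-negative vectors on $H_0$ with $x(S_i)=1$ for all $i$. The next lemma shows that a point of $F$ encodes one probability distribution per digit.

**Lemma 3.4.** *A non-negative vector $x$ belongs to $F$ if and only if the following conditions hold:*

- *Each block and the node $v^+$ have mass $u$, and $v^-$ has mass $u+3u\sum_j\gamma_j$.*
- *Each padding node of digit $j$ has mass $(1-\gamma_j)u$.*
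- *There are probability distributions $\pi_1,\dots,\pi_k$ on $\{0,\dots,r-1\}$ such that each row node of digit $j$ and index $s$ has mass $\gamma_ju\,\pi_j(s)$.*

*Proof.* Let $x\in F$. Summing the equations of $S_1,\dots,S_M$ gives $(M-1)x(T^+)=M$, that is, $x(T^+)=1+u$. The equations of $S_0$ and $S_1$ give $x(T^-)=x(T^+)$. Hence every omitted set has mass $u$.

Compare family 1 for $t=0$ with the piece $Z_j\cup\{h(Z_j)\}$. This shows that all padding nodes of digit $j$ have the same mass $\eta_ju$ and that $x(Z_j)=(1-\eta_j)u$. Next, compare consecutive values of $t$ in families 1 and 2, where the missing values $t=r$ and $t=0$ correspond to pieces. This shows that every row of digit $j$ carries the same masses as $Z_j$.

Family 3 yields $\eta_{j+1}=\eta_j+\eta_1$, and family 4 yields $\eta_k=1/4$. Thus $\eta_j=1-\gamma_j$. The mass of $v^-$ follows from $x(T^-)=x(T^+)$.

Conversely, the stated values give mass $u$ to every omitted set and mass $1+u$ to both $T^+$ and $T^-$. □

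### 3.2 The Counter

A *state* is a vector $\sigma\in\{0,\dots,r-1\}^k$. We order the states by the number $\sum_j\sigma_jr^{j-1}$. A point of $F$ *represents* $\sigma$ if $\pi_j(\sigma_j)=1$ for all $j$.

**Definition 3.5.** *(Counting Sets)* Let $\sigma$ be a state other than the last one. Let $\ell=\ell(\sigma)$ be the smallest digit with $\sigma_\ell<r-1$, and let $\theta(\sigma):=\ell r+\sigma_\ell$. Take $I$, all nodes of $A_0$ with position at most $\theta(\sigma)$ and all nodes of $B_0$ with position at least $\theta(\sigma)$. For each digit $j>\ell$, remove the nodes of type $a$ with index above $\sigma_j$ and the nodes of type $b$ with index below $\sigma_j$. We call the resulting set $T(\sigma)$.

The set $T(\sigma)$ is stable, since it contains no node of type $b$ of a digit $j\le\ell$. To compute its mass at a point $x\in F$, we note that
$$
x(I)+6u\sum_j\gamma_j=x(T^+)-x_{v^+}=1.\tag{3}
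$$
The non-isolated nodes of digit $j$ in $T(\sigma)$ contribute $\gamma_ju$ times
$$
\begin{cases}
6&\text{if }j<\ell,\\
4+2\pi_j(\le\sigma_j)+2\pi_j(\ge\sigma_j)&\text{if }j=\ell,\\
2+3\pi_j(\le\sigma_j)+\pi_j(\ge\sigma_j)&\text{if }j>\ell.
\end{cases}
$$
Here $\pi_j(\le t)$ is the probability of the indices up to $t$, and similarly for the other relations. Together with (3), we obtain
$$
\frac{x(T(\sigma))-1}{u}=2\gamma_\ell\,\pi_\ell(\sigma_\ell)-\sum_{j>\ell}\gamma_j\bigl(3\pi_j(>\sigma_j)+\pi_j(<\sigma_j)\bigr).\tag{4}
$$

Let $z_{j,s}$ be the node of index $s$ in $Z_j$, and define $\psi_j(x):=-\sum_s s\,x_{z_{j,s}}$. On $F$, maximizing $\psi_j$ means minimizing the mean of $\pi_j$.

**Lemma 3.6.** *For a state $\nu$, let $F_\nu:=\{x\in F\mid x(T(\sigma))\le1\text{ for all }\sigma<\nu\}$. The lexicographic maximizers of $(\psi_k,\dots,\psi_1)$ over $F_\nu$ are exactly the points representing $\nu$.*

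*Proof.* Let $x$ represent $\nu$, let $\sigma<\nu$, and let $j$ be the largest digit in which the two states differ. Then $\sigma_j<\nu_j$, and therefore $\ell(\sigma)\le j$. If $\ell(\sigma)=j$, the first term in (4) vanishes. Otherwise, the sum in (4) is at least $3\gamma_j>2$, which exceeds the first term. In both cases $x(T(\sigma))\le1$, so $x\in F_\nu$.

Now fix a digit $\ell$, and let $x\in F_\nu$ satisfy $\pi_j(\nu_j)=1$ for all $j>\ell$. For each $t<\nu_\ell$, the state $(r-1,\dots,r-1,t,\nu_{\ell+1},\dots,\nu_k)$ precedes $\nu$. By (4), its inequality forces $\pi_\ell(t)=0$. The mean of $\pi_\ell$ is thus at least $\nu_\ell$, with equality only if $\pi_\ell(\nu_\ell)=1$. The claim follows by downward induction on $\ell$. □

### 3.3 The Complete Instance

We add four nodes per set-up set. They will force the loop to generate this set.

**Definition 3.7.** *(Guards)* For each $i=0,\dots,J$, add a set $\Gamma_i$ of four *guards* to $H_0$, two on each side, and let $\hat S_i:=S_i\cup\Gamma_i$. Each guard in $\Gamma_i$ is adjacent to exactly those nodes of the opposite side that lie outside $\hat S_i$, including guards. Call the resulting graph $H$, call its sides $A$ and $B$, and let $\mathcal I:=\mathcal I(H)$.

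Each $\hat S_i$ is stable in $H$. We regard the points of $F$ as vectors on $H$ that vanish on the guards.

**Lemma 3.8.** *The instance $\mathcal I$ has $n=2046kr+4039k+12\le4100kr$ nodes and satisfies $\kappa(\mathcal I)\le1025k$.*

*Proof.* There are $2010kr+7k+2$ core nodes, $4(J+1)$ guards and two universal nodes.

Call a bipartite graph a *chain graph* if the neighbourhoods on one side are totally ordered by inclusion. An induced matching contains at most one edge of any subgraph that is a chain graph. It therefore suffices to cover all edges by $1025k$ chain graphs.

The edges at $a^*$ and $b^*$ need two chain graphs, the edges defined by positions need one, and the edges between types $a$ and $b$ need $k$. The edges between $\Gamma_i\cap A$ and $\Gamma_{i'}\cap B$ need two, one for $i<i'$ and one for $i>i'$.

For the edges between guards and core nodes, split the core into its $L$ blocks, its $10k$ rows and the $7k+2$ remaining single nodes. A set-up set contains a block or a single node either completely or not at all. It misses a final segment of each reference row and an initial segment of each other row, possibly empty or complete. So the edges between the guards and any one of these parts form a chain graph. The total is $1018k+7\le1025k$. □

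The next lemma shows that the separation routine has no choice at a point representing a state.

**Lemma 3.9.** *Let $\sigma$ be a state other than the last one. There is a set $\hat T(\sigma)$, consisting of $T(\sigma)$ and some guards, which is the unique maximal stable set of $H$ of maximum mass at every point $x$ representing $\sigma$. Its mass is $1+2\gamma_{\ell(\sigma)}u$.*

*Proof.* Write $\ell=\ell(\sigma)$, and call a node *positive* if it has positive mass. Each row of digit $j$ has exactly one positive node, which has index $\sigma_j$ and mass $\gamma_ju$. By (4), we have $x(T(\sigma))=1+2\gamma_\ell u>1+u$.

Let $S$ be a stable set of maximum mass. We first show that $S$ contains all positive nodes of $T(\sigma)$. Since $x(S)>1+u$, the core part of $S$ lies neither in $T^-$ nor in $T^+$. Hence $S$ meets both $A_0\setminus I$ and $B_0\setminus I$, and it contains neither $v^+$ nor $v^-$. Let $\ell'r+t$, with $0\le\ell'\le k$ and $0\le t\le r-1$, be the largest position of a node of $S$ in $A_0$. All nodes of $S$ in $B_0\setminus I$ have at least this position. We count the positive non-isolated nodes of digit $j$ in $S$:

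- If $j<\ell'$, only the types $a$, $g$ and $p$ can occur, so there are at most six.
- If $j>\ell'$, only the types $a$, $b$ and $q$ can occur, so there are at most six.
- If $j=\ell'$, type $b$ cannot occur. Type $p$ requires $\sigma_j\le t$, and type $q$ requires $\min\{\sigma_j,r-2\}\ge t$. There are at most eight if $t=\sigma_j\le r-2$, and at most six otherwise.

By (3) and $x(S)>1$, we must have $\ell'\ge1$ and $t=\sigma_{\ell'}\le r-2$. This gives $\ell'\ge\ell$ and $x(S)\le1+2\gamma_{\ell'}u$. As the $\gamma_j$ strictly decrease, it follows that $\ell'=\ell$ and that all of the above bounds are attained. Thus $S$ contains all positive nodes of $T(\sigma)$.

Every core node outside $T(\sigma)$ is adjacent to one of these. Indeed, a node excluded by its position is adjacent to a positive node of type $p$ or $q$ of digit $\ell$, both of which have position $\theta(\sigma)$. A removed node of type $a$ or $b$ is adjacent to a positive node of the other type in its digit.

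It remains to consider the guards of a set-up set with omitted set $D$.

- For a lower set, the guards in $B$ are adjacent to the positive nodes of type $p$ of digit $\ell$. The guards in $A$ are adjacent to all of $D$, which contains a positive node of $I$.
- For an upper set, the guards in $A$ are adjacent to the positive nodes of type $q$ of digit $\ell$. The core neighbours of the guards in $B$ are exactly the nodes of $D\cap A_0$. This set either contains a positive node of $I$ or is contained in $\{v^+\}$.

Let $\hat T(\sigma)$ consist of $T(\sigma)$ and the guards in $B$ of all upper sets with $D\cap A_0\subseteq\{v^+\}$. This set is stable, and we have shown that it contains every stable set of maximum mass. □

## 4 Bounds for the Number of Rounds

We now define the objective. We then show that the loop first adds $\hat S_0,\dots,\hat S_J$ and afterwards the sets $\hat T(\sigma)$ in the order of the states.

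### 4.1 The Objective Function

Let $\Lambda:=4Lr$ and $W:=1+\Lambda+\dots+\Lambda^8$, and define
$$
w_0(x):=x(T^+)+\sum_{i=0}^{7}\Lambda^{8-i}x(\hat S_i),\qquad\qquad\varphi_i(x):=x(S_i)+x(\hat S_i)\quad(i=0,\dots,J).
$$
We want the LP to maximize the sequence
$$
(w_0,\ \varphi_0,\dots,\varphi_J,\ \psi_k,\dots,\psi_1)\tag{5}
$$
lexicographically, which a standard perturbation achieves. Denote the functions in (5) by $f_0,f_1,\dots$, and set
$$
w:=\sum_t\varepsilon^tf_t,\qquad\varepsilon:=\frac1{10W(n!)^2}.
$$
The nodes $a^*$ and $b^*$ get weight zero.

**Lemma 4.1.** *The function $w$ has non-negative coefficients and polynomial encoding length, and $|w(x)-w_0(x)|\le(n!)^{-2}$ holds on $Q_0$. In every LP of Algorithm 1, the maximizers of $w$ are the lexicographic maximizers of (5).*

*Proof.* There are at most $n$ functions $f_t$. Their coefficients are integers of absolute value at most $W$, so $|f_t|\le2W$ on $Q_0$. Negative coefficients occur only on the reference rows, where $w_0$ has coefficients of at least $1$. This gives the first sentence.

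By Cramer's rule, the coordinates of a vertex of any of the LPs have a common denominator of at most $n!$. Let $f_t$ be the first function on which two vertices differ. Then they differ on $f_t$ by at least $(n!)^{-2}$. The later functions change the difference in $w$ by at most $8W\varepsilon^{t+1}<\varepsilon^t(n!)^{-2}$. Hence $w$ orders the vertices lexicographically. The two sets of maximizers are therefore faces with the same vertices. □

### 4.2 The Set-Up Rounds

We say that $x\in Q_0$ *saturates* $\Gamma_i$ if the constraints of all four guards in $\Gamma_i$ are tight. For given $x$ and $i$, we write
$$
\delta_A:=1-x(\hat S_i\cap A),\qquad\delta_B:=1-x(\hat S_i\cap B),
$$
so that $x(\hat S_i)=2-\delta_A-\delta_B$. Since $\hat S_i$ is stable, (2) implies
$$
x_v\le\delta_B\quad(v\in\hat S_i\cap A),\qquad\qquad x_v\le\delta_A\quad(v\in\hat S_i\cap B).\tag{6}
$$
For a guard $v\in\Gamma_i$, inequality (6) is precisely the constraint of $v$.

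**Lemma 4.2.** *If $x\in Q_0$ saturates $\Gamma_i$, then $x(\hat S_i)\ge4/3$, and $\hat S_i$ is the unique maximal stable set of $H$ of maximum mass.*

*Proof.* We have $x(\hat S_i)\ge x(\Gamma_i)=2(\delta_A+\delta_B)=4-2x(\hat S_i)$, which gives the first claim. If $\delta_A$ or $\delta_B$ were zero, (6) would give $x(\hat S_i)\le1$. So both are positive.

Suppose that a stable set contains no node of $\Gamma_i\cap A$. Remove its nodes in $B\setminus\hat S_i$, which have mass at most $\delta_B$, and add the two nodes of $\Gamma_i\cap A$, which have mass $2\delta_B$. The result is a heavier stable set. The same argument applies to the other side. Hence every stable set of maximum mass contains a guard of $\Gamma_i$ on each side, and it is therefore contained in $\hat S_i$. □

Let $Q_i$ be the polytope obtained from $Q_0$ by adding the inequalities of $\hat S_0,\dots,\hat S_{i-1}$. We show that every optimal solution over $Q_i$ saturates $\Gamma_i$. For the first eight sets, this is enforced by the large coefficients of $w_0$.

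**Lemma 4.3.** *For $0\le i\le7$, every maximizer $x$ of $w_0$ over $Q_i$ saturates $\Gamma_i$.*

*Proof.* Each side of $\hat S_i$ has at most $s:=Lr+6kr+6k+3$ nodes, and $s+1\le1.011Lr$. Let $\delta:=\delta_A+\delta_B$. Summing (6) gives $2-\delta\le s\delta$, so $\delta\ge2/(s+1)$. With $L':=(L-8)r\ge0.992Lr$, we obtain
$$
\delta-\frac1{L'}>\frac1{2Lr}=\frac2\Lambda.
$$

Suppose that the constraint of a guard $v\in\Gamma_i$ is slack. The blocks $C_9,\dots,C_L$ have $L'$ nodes on the side opposite to $v$. Let $y$ put mass $1/L'$ on each of these nodes, mass $1-1/L'$ on $v$ and no mass elsewhere. Then $y(\hat S_i)=2-1/L'$ and $y(T^+)=1$, and $y(\hat S_j)=1$ for all $j\le7$ with $j\ne i$.

The point $y$ satisfies all inequalities of $Q_i$ except for the constraint of $v$. Consequently, a small step from $x$ towards $y$ stays in $Q_i$. We have $x(\hat S_j)\le1$ for $j<i$, and every node set has mass at most $2$. This yields
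$$
w_0(y)-w_0(x)\ \ge\ \Lambda^{8-i}\Bigl(\delta-\frac1{L'}\Bigr)-\sum_{t=0}^{7-i}\Lambda^t\ >\ 2\Lambda^{7-i}-2\Lambda^{7-i}=0,
$$
which contradicts the optimality of $x$. □

In the later set-up rounds, the blocks keep the two sides balanced, and this leaves room for the guards. For $8\le i\le J$, let $d:=\min\{i-1,M\}$ and $\lambda:=1/(d-1)\le1/6$. Consider the conditions
$$
x(D_j)=\lambda\quad(j\le d),\qquad x(D_j)=0\quad(j>d),\qquad x(T^-)=x(T^+).\tag{7}
$$

**Lemma 4.4.** *Let $8\le i\le J$, and let $x\ge0$ satisfy (7) and vanish on all guards. If $d\le L$, assume in addition that $x$ is constant on each block. Then some $x'\in Q_0$ saturates $\Gamma_i$ and agrees with $x$ outside $\Gamma_i$. In particular, $x\in Q_0$.*

*Proof.* Let $\alpha:=x(S_i\cap A)$ and $\beta:=x(S_i\cap B)$. Give mass $\xi:=(1+\beta-2\alpha)/3$ to each node of $\Gamma_i\cap A$ and mass $\zeta:=(1+\alpha-2\beta)/3$ to each node of $\Gamma_i\cap B$. Then $\xi+\beta+2\zeta=\zeta+\alpha+2\xi=1$, so the constraints of these guards are tight. For the other inequalities in (2), it suffices to check that $\xi,\zeta\ge0$, that both sides have mass at most $17/18$, and that each core node has mass at most $1/24$.

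If $d\le L$, then $i=d+1$. By (7), the vector $x$ is supported on the first $d$ blocks, which lie in $S_i$. Thus $\alpha+\beta=1+\lambda$ and $|\alpha-\beta|\le\lambda$, and hence $\xi,\zeta\ge(1-4\lambda)/6\ge1/18$. The two sides have masses $1-\zeta$ and $1-\xi$. Each core node has mass at most $\lambda/(2r)\le1/24$.

If $d>L$, then $1/(1007k)\le\lambda\le1/(1000k)$. On each side, the blocks have total mass $L\lambda/2\in[0.496,0.5]$, and $S_i$ misses at most one block. The other pieces have total mass at most $(7k+1)\lambda\le0.008$. Furthermore, $x(T^-\setminus T^+)=x(T^+\setminus T^-)\le0.008$. So $\alpha$, $\beta$, $x(A)$ and $x(B)$ all lie in $[0.49,0.52]$, which gives $\xi,\zeta\in[0.15,0.18]$. With the guards, each side has mass at most $0.88$. Each core node has mass at most $0.008$. □

The points of $F$ satisfy (7) for $i=J$, where $d=M$. Lemma 4.4 therefore shows $F\subseteq Q_0$.

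**Lemma 4.5.** *For $8\le i\le J$, every point of $Q_i$ satisfies*
$$
w_0(x)\le W+\lambda,\qquad\qquad\varphi_j(x)\le2\quad(j<i),\tag{8}
$$
*and every maximizer of $w$ over $Q_i$ saturates $\Gamma_i$.*

*Proof.* On $Q_i$, we have
$$
(d-1)\,x(T^+)\le\sum_{j=1}^{d}x(T^+\setminus D_j)\le d.
$$
Thus $x(T^+)\le1+\lambda$, and (8) follows. Suppose that equality holds throughout (8). Then $x(S_j)=1$ and $x(\Gamma_j)=0$ for all $j<i$, and $x(T^+)=1+\lambda=d\lambda$. These equations imply (7).

Some point of $Q_i$ attains all bounds in (8) at once. If $d=M$, any point of $F$ does so. If $d<M$, spread mass $\lambda$ uniformly over $D_j\cap I$ for each $j\le d$. This point lies in $Q_0$ by Lemma 4.4, and it gives mass $1$ to each of $S_0,\dots,S_d$, where $d=i-1$.

Now let $x$ maximize $w$ over $Q_i$. By Lemma 4.1, it attains all bounds in (8), and it maximizes $\varphi_i$ among the points that do so. Set all guards of $x$ to zero, average $x$ on each block, and apply Lemma 4.4. The resulting point $x'$ gives the same mass as $x$ to $T^+$ and to every $S_j$. It thus lies in $Q_i$ and attains all bounds in (8). It follows that $x(\Gamma_i)\ge x'(\Gamma_i)$.

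The sum of the four constraints of $\Gamma_i$ reads $3x(\Gamma_i)+2x(S_i)\le4$. It is tight for $x'$, hence also for $x$. So all four constraints are tight for $x$. □

### 4.3 The Counting Rounds

*Proof of Theorem 3.1.* Lemma 3.8 gives the bounds for $n$ and $\kappa(\mathcal I)$, and Lemma 4.1 gives the properties of $w$. By Lemmas 4.1, 4.2, 4.3 and 4.5, the first $J+1$ rounds of every run add $\hat S_0,\dots,\hat S_J$ in this order. Each of these inequalities is violated by at least $1/3$.

Let $\nu$ be a state other than the last one, and assume inductively that the subsequent rounds have added exactly the sets $\hat T(\sigma)$ with $\sigma<\nu$. The current LP is contained in $Q_J$, so it satisfies $w_0\le W+u$ by (8). It also satisfies $\varphi_j\le2$ for all $j\le J$. The feasible points attaining all of these bounds vanish on the guards, and since $F\subseteq Q_0$, they are exactly the points of $F_\nu$.

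By Lemma 3.6, the set $F_\nu$ is non-empty, and together with Lemma 4.1 it follows that every optimal solution represents $\nu$. By Lemma 3.9, the round adds $\hat T(\nu)$, with violation $2\gamma_{\ell(\nu)}u\ge3u/2>1/(1000k)$. This completes the induction. We obtain at least $(J+1)+(r^k-1)\ge r^k$ rounds, and all added inequalities define facets by Section 2.

It remains to bound the gap. In the counting rounds, $w_0$ takes the value $W+u$, whereas $w_0\le W$ on $P(\mathcal I)$. By Lemma 4.1, passing from $w_0$ to $w$ changes both values by at most $u/4$. The LP value in earlier rounds is no smaller. The ratio of the LP value to the optimum is therefore at least $1+u/(2W+1)$. As $u\ge1/n$ and $\Lambda\le2n$, this is at least $1+c'n^{-9}$ for an absolute constant $c'>0$. □

We can now match the upper bound from Lemma 2.4.

**Corollary 4.6.** *For all $n\ge\kappa\ge8200$, we have*
$$
(2n/\kappa)^{\kappa/32800}\le R(n,\kappa)\le(en/\kappa)^\kappa.
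$$
*The lower bound is met by every run on a suitable instance with two subsets. In particular, $R(n,n)=2^{\Theta(n)}$.*

*Proof.* Apply Theorem 3.1 with $k=\lfloor\kappa/8200\rfloor\ge\kappa/16400$ and $r=\lfloor2n/\kappa\rfloor\ge\sqrt{2n/\kappa}$. The instance has at most $4100kr\le n$ nodes and satisfies $\kappa(\mathcal I)\le\kappa$. □

Adding many of the most violated inequalities at once does not repair the worst case.

**Corollary 4.7.** *For every $k\ge1$, there are an instance with two subsets and $O(k)$ nodes and a linear objective on which the loop has at least $2^k$ rounds even if each round adds the $2^k$ maximal stable sets of largest mass, with arbitrary tie-breaking.*

*Proof.* Take $r=2$, and add $k$ isolated edges to $H$ whose end nodes have weight $-1$. Every optimal solution vanishes on the new nodes, and on such points (2) reduces to the system for $H$. The maximal stable sets of the new graph consist of a maximal stable set of $H$ and one end of each new edge. In each of the rounds analysed above, the $2^k$ heaviest ones are therefore the extensions of the unique heaviest set in $H$. On points vanishing on the new nodes, they all give the same inequality, so the loop proceeds as before. □

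**Remark 4.8.** The long perturbation in $w$ only serves to remove ties. The objective $w_0$ has integer coefficients of size $O(n^8)$, and the same run occurs for it if the LP solver breaks ties according to (5). The LP value then equals $W+u$ in all counting rounds. Yet the nine inequalities of $\hat S_0,\dots,\hat S_7$ and $T^+$ already prove the bound $W$, which is attained by any single node of $C_8$ together with a universal node.

## 5 Conclusions

We have shown that the standard cutting-plane loop for (CPMCF), started from the naive formulation, needs $(2n/\kappa)^{\Theta(\kappa)}$ rounds in the worst case once $\kappa$ exceeds an absolute constant. The size of non-dominating sets, introduced in [BGM20] to count facets, thus also governs the worst-case behaviour of separation. A fixed feasibility tolerance does not remove the effect. For fixed $k$, Theorem 3.1 gives $\Omega(n^k)$ rounds in which the violation exceeds $1/(1000k)$.

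These are worst-case statements with large constants. They do not predict slow convergence on the timetabling instances of [BGM20], whose non-dominating sets have at most three elements. They also depend on the choice of the most violated maximal stable sets, and they say nothing about rules that use the objective or dual information.

Two questions remain open. The first is whether the exponent of $n$ for fixed $\kappa$ is $(1-o(1))\kappa$ as $\kappa$ grows. The second is whether some separation rule that sees only the graph and the current LP solution, and adds polynomially many stable-set inequalities per round, always terminates after polynomially many rounds.
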